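\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\post}{\rho_{\mathrm{pos}}}
\newcommand{\rev}{\rho_{\mathrm{rev}}}
\newcommand{\rid}{\rho_{\mathrm{rid}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{NOISE-INDEPENDENT ACTIVE SUBSPACES FOR MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

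\begin{abstract}
Subspace methods for Bayesian inverse problems run Markov chain Monte Carlo (MCMC) on a few active variables and then fill in the other variables from the prior. For nonlinear forward models, the number of active variables they need typically grows as the data become more precise. We show that reversing the two steps can remove this growth: draw the inactive variables from the prior first, and sample the active variables conditionally on them. For a Gaussian prior and any continuously differentiable forward model, we bound the squared Hellinger error of this approximation, averaged over the data, by 16 times the sum of the trailing eigenvalues of a new prior-averaged matrix. This matrix is dominated by the averaged Gauss--Newton Hessian. When the level sets of the forward model have finite mean squared bending, it is also dominated by a matrix that does not depend on the noise. The same eigenvalues control the rejection rate of an exact Metropolis--Hastings move that redraws every inactive variable. We analyze (i) a quadratic model and (ii) the log-normal PDE model of Constantine, Kent, and Bui-Thanh. In the PDE model, $n$ active variables give squared error $O(\log^2 n/n)$ uniformly in the noise and the number of parameters. In contrast, when there are many parameters, every approximation with a low-dimensional likelihood needs a dimension that grows like a power of the inverse noise level.
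\end{abstract}

\section{Introduction}\label{sec:intro}

In many inverse problems, a handful of measurements constrain a very large number of parameters. Markov chain Monte Carlo (MCMC) is the standard way to explore the resulting posterior, and one would like its state space to be no larger than the data warrant. Likelihood-informed subspaces~\cite{LIS} and active subspaces~\cite{CDW,CKB} pursue this goal by splitting the parameters into active variables $y$ and inactive variables $z$. The likelihood is replaced by a function of $y$, the chain runs on $y$, and $z$ is drawn from the prior afterward.

Constantine, Kent, and Bui-Thanh~\cite{CKB} compute the splitting from prior samples, before any MCMC, and they bound the Hellinger error by a sum of trailing eigenvalues. Later work has sharpened this certificate. Zahm, et al.~\cite{Zahm} and Cui and Tong~\cite{CuiTong} obtain universal constants for Gaussian priors by averaging over the posterior. Cui and Zahm~\cite{CuiZahm} do so with a prior average, measuring the error on average over the data, and Li, et al.~\cite{Li} improve their bound. All of these certificates degrade as the noise decreases. Ripoli and Everitt~\cite{RE} observe a related effect numerically: a slight bend in the posterior forces every variable involved in the bend into the active subspace. We prove in section~\ref{sec:examples} that no choice of subspace or reduced likelihood can repair this.

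A two-parameter model shows the difficulty and suggests a remedy. Suppose we observe $y+\eps z^2$ with noise much smaller than $\eps$. Given $y$, the data nearly determine $|z|$, so $z$ cannot be filled in from the prior. Yet the data say little about $z$ alone, because a small change in $y$ can offset a typical change in $z$. The \emph{conditional} posterior of $z$ is far from the prior, while the \emph{marginal} posterior of $z$ is close to it. We should therefore draw $z$ first and let $y$ adjust.

In this paper, we give an eigenvalue certificate for the reversed order. It has a universal constant, it is computed from the prior before the data arrive, and it can remain small as the noise vanishes. It requires no convexity and no closeness to a linear model. To our knowledge, it is the first certificate for subspace reduction of nonlinear inverse problems that is uniform in both the noise and the parameter dimension.

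The reversed order itself has precedents. Null-space Monte Carlo~\cite{TD} draws the poorly determined components at random and recalibrates the others. Our approximation has the form of a cut distribution~\cite{Plummer}, and~\cite{RE} exchanges the roles of $y$ and $z$ within particle MCMC. These works do not provide an error bound from which to choose the subspace. Manifold samplers~\cite{AGT} keep their step size as the noise vanishes, but they work with all the parameters; they can be applied to our reduced problem. Our proof uses localized Malliavin integration by parts~\cite{BC,Nualart}, together with the Poincar\'e inequality for the square root of a density, as in~\cite{CuiTong}. The optimization over vector fields that defines our matrix is a relative of the one used for Bayesian Cram\'er--Rao bounds~\cite{GL,Tsang}.

Section~\ref{sec:as} reviews the existing bounds. Section~\ref{sec:post} defines the new matrix and states the main theorem. Section~\ref{sec:mcmc} gives an approximate sampler and an exact one. Section~\ref{sec:examples} treats the quadratic and PDE models, and section~\ref{sec:concl} discusses limitations. The longer proofs are in the appendices.

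\section{Active subspaces}\label{sec:as}

We write $\gamma$ for the standard Gaussian density in any dimension. The parameters $x\in\R^m$ have prior $\gamma$; a nondegenerate Gaussian prior takes this form after an affine change of variables. The data are
\begin{equation}\label{eq:model}
\vd=G(x)+\sigma\eta,
\end{equation}
where $G:\R^m\to\R^d$ is continuously differentiable, $\sigma>0$, and $\eta$ is a standard Gaussian vector independent of $x$. The misfit and the posterior are
\[
f(x)=\frac{|\vd-G(x)|^2}{2\sigma^2},\qquad \post(x)\propto e^{-f(x)}\gamma(x).
\]
Let $J(x)$ be the Jacobian of $G$, and let $H=J^TJ/\sigma^2$ be the Gauss--Newton Hessian. The symbol $\E$ denotes expectation under the joint law of $(x,\vd)$ in \eqref{eq:model}. Thus $\E\int\varphi(x,\vd)\,\post\,dx=\E\varphi$. The Hellinger distance is normalized by $\Hel^2(\rho,\rho')=1-\int\sqrt{\rho\rho'}$, so the total variation distance satisfies $\TV\le\sqrt2\Hel$. For matrices and arrays, $\|\cdot\|$ is the Frobenius norm; $\|\cdot\|_{\rm op}$ is the operator norm.

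Let $W=[W_1\ W_2]$ be orthogonal, where $W_1$ has $n$ columns and $1\le n<m$. The active and inactive variables are $y=W_1^Tx$ and $z=W_2^Tx$. A \emph{ridge approximation} with $n$ active variables is a distribution $\rid$ under which $z$ is standard Gaussian and independent of $y$. Replacing the likelihood by any function of $y$ produces a ridge approximation. We quote two bounds for comparison.

\begin{theorem}[Theorem 3.1 of \cite{CKB}]\label{thm:ckb}
Let $W$ contain the eigenvectors of $\int\nabla f\nabla f^T\gamma\,dx$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $\rid$ result from replacing $f$ by its prior average over $z$. Then
\[
\Hel^2(\post,\rid)\le\frac18\Big(e^{-\int f\gamma\,dx}\int e^{-f}\gamma\,dx\Big)^{-1/2}\sum_{i>n}\lambda_i .
\]
\end{theorem}

\begin{theorem}[\cite{Li}, improving \cite{CuiZahm}]\label{thm:df}
Let $W$ contain the eigenvectors of $\bar H=\int H\gamma\,dx$, with eigenvalues $\bar\lambda_1\ge\dots\ge\bar\lambda_m$. Let $\rid=\post(y)\gamma(z)$, where $\post(y)$ is the marginal posterior. Then
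\[
\E\KL(\post\,\|\,\rid)\le\frac12\sum_{i>n}\log(1+\bar\lambda_i).
\]
\end{theorem}

Each $\bar\lambda_i$ is proportional to $\sigma^{-2}$. The last bound therefore diverges as $\sigma\to0$, unless $G$ is exactly a function of $n$ linear combinations of $x$.

\section{Approximating the Bayesian posterior}\label{sec:post}

We define the \emph{reversed approximation}
\begin{equation}\label{eq:rev}
\rev(y,z)=\gamma(z)\,\post(y|z),\qquad \post(y|z)\propto e^{-f(W_1y+W_2z)}\gamma(y).
\end{equation}
For fixed $z$, the second factor is the posterior of an inverse problem with $n$ parameters. It uses the original forward model and needs no averaging over the inactive variables. Since $\rev$ and $\post$ have the same conditionals given $z$,
\begin{equation}\label{eq:marg}
\Hel(\post,\rev)=\Hel\big(\post(z),\gamma(z)\big)\le\Hel(\post,\rid)
\end{equation}
for every $\vd$ and every ridge approximation with the same $W$. The inequality holds because taking marginals cannot increase the Hellinger distance. In words, reversing the order never increases the error.

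\subsection{Identifying the active subspace}

We want to call a direction $w$ inactive when its effect on the observations can be offset by a small, slowly varying correction $b(x)$. Let $H^1(\gamma)$ be the space of fields that are square integrable under $\gamma$ together with their weak first derivatives. For $w\in\R^m$ and a vector field $b\in H^1(\gamma)$, set
\begin{equation}\label{eq:energy}
\cE(w,b)=\int\Big(|b|^2+\|\nabla b\|^2+\sigma^{-2}|J(w-b)|^2\Big)\gamma\,dx .
\end{equation}
This is a nonnegative quadratic form in the pair $(w,b)$, and $\cE(w,w)=|w|^2$. Its infimum over $b$ is therefore a quadratic form in $w$. Define the symmetric matrix $A$ by
\begin{equation}\label{eq:A}
w^TAw=\inf_b\,\cE(w,b),
\end{equation}
and let $1\ge\alpha_1\ge\dots\ge\alpha_m\ge0$ be its eigenvalues. The matrix $A$ does not depend on $\vd$.

\begin{theorem}\label{thm:main}
For every continuously differentiable $G$, every $\sigma>0$, and every fixed orthogonal $W$,
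\begin{equation}\label{eq:main}
\E\Hel^2(\post,\rev)\le16\tr(W_2^TAW_2).
\end{equation}
In particular, if $W_1$ contains the first $n$ eigenvectors of $A$, then
\[
\big(\E\Hel^2(\post,\rev)\big)^{1/2}\le4\,(\alpha_{n+1}+\dots+\alpha_m)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The correction $b$ in \eqref{eq:A} may point in any direction, so $A$ is defined before the subspace is chosen. The proof converts such corrections into ones that move only $y$, at a cost that is independent of $m$, $n$, and $d$.

\subsection{Integrating against the prior}

One need not solve the minimization in \eqref{eq:A}. Any $m\times m$ matrix field $B\in H^1(\gamma)$ supplies the corrections $b=Bw$, and hence
\begin{equation}\label{eq:AB}
A\preceq A_B:=\int S_B\,\gamma\,dx,\qquad
S_B=B^TB+\sum_{k=1}^m(\partial_kB)^T\partial_kB+(I-B)^TH(I-B).
\end{equation}
Let $R=H(I+H)^{-1}$ be the resolution matrix of the problem linearized at $x$. Let $P$ be the orthogonal projector onto the row space of $J(x)$.

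\begin{corollary}\label{cor:free}
Theorem~\ref{thm:main} remains true with $A$ replaced by any of the larger matrices
\begin{gather*}
\bar H(I+\bar H)^{-1},\qquad
A_R=\int\Big(R+\sum_k(\partial_kR)^2\Big)\gamma\,dx,\\
A_P=\int\Big(P+\sum_k(\partial_kP)^2\Big)\gamma\,dx,
\end{gather*}
provided that $\bar H$ is finite, $R\in H^1(\gamma)$, or $P\in H^1(\gamma)$, respectively. In the last case,
\begin{equation}\label{eq:free}
\E\Hel^2\big(\post(z),\gamma(z)\big)\le16\tr(W_2^TA_PW_2)
\end{equation}
holds for every noise model in which the law of $\vd$ depends on $x$ only through $G(x)$, including noiseless data.
\end{corollary}

\begin{proof}
Take $B=\bar H(I+\bar H)^{-1}$, $B=R$, and $B=P$ in \eqref{eq:AB}. Use $R^2+(I-R)H(I-R)=R$, the same identity for $\bar H$, and $J(I-P)=0$. The left side of \eqref{eq:free} is the squared Hellinger distance between the joint law of $(z,\vd)$ and the product of its marginals. This distance is lower semicontinuous under weak convergence, so letting $\sigma\to0$ gives the case $\vd=G(x)$. Passing $G(x)$ through a Markov kernel cannot increase the distance.
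\end{proof}

The first choice shows that $\alpha_i\le\bar\lambda_i/(1+\bar\lambda_i)\le\log(1+\bar\lambda_i)$. Our eigenvalue sum is thus never larger than the one in Theorem~\ref{thm:df}. The third choice removes the noise from the certificate. The projector $P$ gives the normal space of the level set of $G$ through $x$, and its derivatives measure how that space turns. The magnitude of $J$ plays no role.

The matrix $A_B$ can be estimated in parallel by the average $\hat A_B$ of $S_B$ over $N$ independent prior samples. For $B=R$ or $B=P$, this uses first and second derivatives of $G$. Let $\Pi$ and $\hat\Pi$ project onto the first $n$ eigenvectors of $A_B$ and $\hat A_B$. Using $\hat\Pi$ in place of $\Pi$ increases the trace in the certificate by
\[
\tr\big((\Pi-\hat\Pi)A_B\big)\le\tr\big((\Pi-\hat\Pi)(A_B-\hat A_B)\big)\le\sqrt{2n}\,\|A_B-\hat A_B\|.
\]
The mean of the right side is at most $\big(2nN^{-1}\int\|S_B\|^2\gamma\,dx\big)^{1/2}$. No eigenvalue gap is needed, and for $B=P$ this term is also independent of $\sigma$.

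\subsection{Linear forward model}

Linear models show that \eqref{eq:main} is sharp up to its constant. If $J$ is constant, then replacing $b$ by its mean does not increase \eqref{eq:energy}. Hence $A=H(I+H)^{-1}$, and the posterior covariance is $I-A$. The eigenvalues $t_i$ of $W_2^TAW_2$ are the squared canonical correlations between $z$ and $\vd$. The formula for the Hellinger distance between Gaussians gives
\[
\E\Hel^2(\post,\rev)=1-\prod_i\frac{(1-t_i)^{1/4}}{(1-t_i/4)^{1/2}}
\ge1-\exp\Big(-\frac18\tr(W_2^TAW_2)\Big)
\]
for every $W$.

\section{MCMC with the active subspace}\label{sec:mcmc}

The factorization \eqref{eq:rev} leads to the following sampler. Its runs are independent of one another.

\begin{algo}[MCMC with the inactive variables drawn first]\label{alg:rev}\leavevmode
\begin{enumerate}
\item Draw $z$ from the standard Gaussian on $\R^{m-n}$, and hold it fixed.
\item Run any Markov chain on $\R^n$ with target proportional to $e^{-f(W_1y+W_2z)}\gamma(y)$.
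\item Return $x=W_1y+W_2z$, where $y$ is the last state of the chain.
\end{enumerate}
\end{algo}

With the subspace of Theorem~\ref{thm:main}, the mean total variation error of the output is at most $4\sqrt2\,(\alpha_{n+1}+\dots+\alpha_m)^{1/2}$ plus the mean total variation error of the $n$-dimensional chain.

The bias can be removed with a move that redraws $z$ and carries $y$ along. Let $F:\R^m\to\R^{m\times(m-n)}$ be continuously differentiable; for example, take $F=BW_2$. Its columns are corrections for the columns of $W_2$, with total energy
\begin{equation}\label{eq:tau}
\tau=\sum_{j=1}^{m-n}\cE(W_2e_j,Fe_j).
\end{equation}
Appendix~\ref{app:main} shows that the infimum of $\tau$ over such $F$ is $\tr(W_2^TAW_2)$. On the open set $\Omega=\{x:\|F(x)\|<1\}$, define
\begin{equation}\label{eq:V}
V=W_1^TF\,(I-W_2^TF)^{-1}.
\end{equation}

\begin{algo}[Exact refreshment of the inactive variables]\label{alg:exact}
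Let $x=(y,z)$ be the current state.
\begin{enumerate}
\item Draw $p$ from the standard Gaussian on $\R^{m-n}$.
\item Solve $\dot y=-V(x)p$, $\dot z=p$, $\dot p=-z$ for $0\le t\le\pi/2$. If there is no solution with $x(t)\in\Omega$ on this whole interval, keep the current state. Otherwise let $x'=(y',z')$ be the endpoint.
\item Move to $x'$ with probability $\min(1,e^{-\Delta})$, where
\[
\Delta=f(x')-f(x)+\frac{|y'|^2-|y|^2}{2}+\int_0^{\pi/2}\dv_y(Vp)\,dt .
\]
\end{enumerate}
\end{algo}

The proposed $z'$ equals the vector drawn in Step 1. It is a fresh prior sample, independent of the current state.

\begin{theorem}\label{thm:exact}
For every $\vd$, Algorithm~\ref{alg:exact} leaves $\post$ invariant. If the current state has law $\post$, then the rejection probability, averaged over the data, is at most $6\sqrt\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The quarter-circle interpolation is due to Maurey and Pisier~\cite{Pisier}, and the compensating flow is in the spirit of escorted simulations~\cite{VJ}. The choice $F=0$ gives the Metropolis-within-Gibbs update of~\cite{RE}. With $F=PW_2$, the flow conserves $G$, so the move depends on neither $\sigma$ nor $\vd$.

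Algorithm~\ref{alg:exact} can be alternated with any update of $y$ that preserves $\post(y|z)$. If that update is an exact conditional draw, then the new state agrees with an independent draw from $\rev$ unless a rejection occurs. In stationarity, the law of two successive states is then within $(6+4\sqrt2)\sqrt\tau$ of $\post\otimes\post$ in mean total variation.

\section{Examples}\label{sec:examples}

We analyze high-dimensional versions of the two examples in~\cite{CKB}. Our lower bounds allow the ridge approximation, including its subspace, to depend on the data in any way. They cover every method that replaces the likelihood by a function of $n$ linear combinations of the parameters.

\subsection{Quadratic model}

Let $G(x)=\frac12x^TMx$, where $M$ is diagonal with entries $\mu_i=i^{-s}$ and $s>1/2$. Put $T_n=\mu_{n+1}^2+\dots+\mu_m^2$.

\begin{proposition}\label{prop:quad}
There is a constant $C$, depending only on $s$, such that for $5\le n<m$, all $\sigma>0$, and every ridge approximation with $n$ active variables,
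\[
\alpha_{n+1}+\dots+\alpha_m\le CT_n,\qquad \E\TV(\post,\rid)\ge1-C(\sigma^2/T_n)^{1/5}.
\]
\end{proposition}

\begin{proof}
For $j>n$, take $b_j=Pe_j=\mu_jx_jMx/|Mx|^2$, which is bounded and smooth away from the origin. Then $J(e_j-b_j)=0$, and
\[
|b_j|=\frac{\mu_j|x_j|}{|Mx|},\qquad
\|\nabla b_j\|\le\frac{\mu_j}{|Mx|}+\frac{\mu_j|x_j|\,\|M\|}{|Mx|^2}.
\]
We have $|Mx|^2\ge\mu_5^2(x_1^2+\dots+x_5^2)$. The right side is independent of $x_j$, and its inverse square is integrable. Hence $A_{jj}\le C\mu_j^2$. Ky Fan's inequality $\sum_{i>n}\alpha_i\le\sum_{j>n}A_{jj}$ gives the first claim.

For the second claim, let $S=\{x:|G(x)-\vd|\le\eps\}$. Chebyshev's inequality gives $\E\,\post(S)\ge1-\sigma^2/\eps^2$. For fixed $\vd$ and $y$, the function $G-\vd$ is a quadratic polynomial in $z$. Its variance is at least $\frac12\|W_2^TMW_2\|^2$, which is at least $T_n/2$ by eigenvalue interlacing. The Carbery--Wright inequality~\cite{CW} states that a quadratic polynomial of a Gaussian vector with unit second moment lies in $[-t,t]$ with probability at most $Ct^{1/2}$. So $\rid(S)\le C(\eps^2/T_n)^{1/4}$. Choose $\eps^2=T_n(\sigma^2/T_n)^{4/5}$.
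\end{proof}

To reach mean total variation error $1/2$, a ridge approximation needs at least a constant times $\min(m,\sigma^{-2/(2s-1)})$ active variables. The reversed approximation reaches error $\eps$ with $O(\eps^{-2/(2s-1)})$ active variables, whatever the values of $m$ and $\sigma$.

\subsection{PDE model}

Let $u$ be the weak solution of
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=1\quad\text{in }Q=(0,1)^2,
\end{equation}
with zero flux through the right side of $Q$ and $u=0$ on the other three sides. The coefficient is
\[
a=e^\theta,\qquad\theta=\sum_{i=1}^m\sqrt{\kappa_i}\,\phi_i\,x_i,
\]
where $(\kappa_i,\phi_i)$ are the eigenpairs, in decreasing order, of the covariance $\exp(-|s-s'|_1/\beta)$ on $Q$. The forward map is $G(x)=(u(o_1),\dots,u(o_d))$, for distinct points $o_j\in(0,1]\times(0,1)$. The experiment in~\cite{CKB} discretizes this model with $m=100$, $\beta=0.02$, and seven points on the right side.

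\begin{theorem}\label{thm:pde}
There are constants $c,C>0$, depending only on $\beta$ and the observation points, with the following properties.
\begin{enumerate}
\item[(i)] For all $2\le n<m$ and all $\sigma>0$,
\[
\alpha_{n+1}+\dots+\alpha_m\le\sum_{j>n}A_{jj}\le C\,\frac{\log^2n}{n}.
\]
Thus $\E\Hel^2(\post,\rev)\le16C\log^2n/n$ when $W_1$ contains either the first $n$ eigenvectors of $A$ or the first $n$ coordinate vectors.
\item[(ii)] If $\sigma\le1$, $m\ge1/\sigma$, and $n\le\sigma^{-c}$, then every ridge approximation with $n$ active variables satisfies
\[
\E\TV(\post,\rid)\ge1-C\sigma^c .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pde}. Nondegeneracy of the Jacobian is derived there from the equation, so it is not a hypothesis. The corrections constructed for part (i) are smooth and independent of $\sigma$. With them, Algorithm~\ref{alg:exact} has mean rejection rate $O(\log n/\sqrt n)$ for all $m$ and $\sigma$.

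\section{Summary and conclusions}\label{sec:concl}

We have shown that the number of active variables in a nonlinear inverse problem need not grow with the precision of the data. It suffices that the marginal posterior of the inactive variables be close to the prior. We bounded that distance by the trailing eigenvalues of a prior-averaged matrix, with a universal constant. The same eigenvalues control an exact move that redraws all the inactive variables. In the quadratic and PDE models, a fixed number of active variables achieves a given accuracy at every noise level, while ridge approximations of fixed dimension fail as the noise vanishes.

The results have several limitations. They reduce the dimension of the sampling problem, but they do not bound the mixing time of the chain on $y$, whose target may be concentrated and multimodal. A new $z$ is no longer free: it costs a new chain in Algorithm~\ref{alg:rev} or a trajectory in Algorithm~\ref{alg:exact}, and we have assumed that the trajectory is computed exactly. The eigenvalue bounds are averages over data generated by the model; for one fixed data set, inequality \eqref{eq:fixed} below applies, but it involves posterior integrals. Finally, the constants in Theorem~\ref{thm:pde} depend on the correlation length and the observation points, and we have not evaluated them numerically.

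\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $F$ be continuously differentiable, with finite energy \eqref{eq:tau}. Write $\tau=\nu_0^2+\nu_1^2+\nu_2^2$, where
\[
\nu_0^2=\E\|F\|^2,\qquad\nu_1^2=\E\|\nabla F\|^2,\qquad\nu_2^2=\sigma^{-2}\,\E\|J(W_2-F)\|^2 .
\]
Put $F_i=W_i^TF$, $r=\|F\|$, and $\chi=(1-r^2)_+^2$. On $\Omega=\{r<1\}$, put
\[
K=(I-F_2)^{-1},\qquad V=F_1K,\qquad U=(W_2-F)K=W_2-W_1V .
\]
The $j$th column of $U$ moves $z_j$ at unit speed, fixes the other inactive variables, and adjusts $y$.

For an $\R^n$-valued field $v$, let $\delta(v)=y\cdot v-\dv_yv$. We apply $\delta$ to a matrix column by column, which gives a vector. Gaussian integration by parts gives the standard estimate~\cite[Proposition 1.3.1]{Nualart}
\begin{equation}\label{eq:skor}
\E\,\delta(v)^2\le\E|v|^2+\E\|\nabla_yv\|^2,\qquad v\in H^1(\gamma).
\end{equation}
Define
\begin{equation}\label{eq:xi}
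\xi=2U^T\nabla\chi+\chi\,\big(\delta(V)-U^T\nabla f\big)\quad\text{on }\Omega,\qquad\xi=0\quad\text{elsewhere}.
\end{equation}

\begin{lemma}\label{lem:xi}
The field $\chi V$, extended by zero, is continuously differentiable. Moreover, $1-\chi^2\le\min(1,4r^2)$ and
\[
(\E|\xi|^2)^{1/2}\le\nu_0+7\nu_1+2\nu_2 .
\]
\end{lemma}

\begin{proof}
The bound on $1-\chi^2$ is Bernoulli's inequality. Work on $\Omega$, and let $r_i=\|F_i\|$, so that $r_1^2+r_2^2=r^2$. Then
\[
\|K\|_{\rm op}\le\frac1{1-r_2}\le\frac1{1-r},\qquad
\|V\|\le\frac{r_1}{1-r_2}\le\frac{r}{\sqrt{1-r^2}} .
\]
The last inequality, after squaring, is equivalent to $(r^2-r_2)^2\ge0$. It gives $\|[I\ V]\|_{\rm op}\le(1-r^2)^{-1/2}$. Differentiation yields
\[
\partial_kV=[I\ V]\,W^T(\partial_kF)\,K,\qquad|\nabla\chi|\le4r(1-r^2)\|\nabla F\|.
\]
Consequently, $\|\chi V\|\le r(1-r^2)^{3/2}$ and
\begin{equation}\label{eq:chiV}
\|\nabla(\chi V)\|\le(1+r+4r^2)\sqrt{1-r^2}\,\|\nabla F\|\le3\|\nabla F\|.
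\end{equation}
Here we used $(1+r)\sqrt{1-r^2}\le1.3$ and $4r^2\sqrt{1-r^2}\le1.6$. The factors of $1-r^2$ show that the extension of $\chi V$ by zero is continuously differentiable.

Since $\chi\,\delta(V)=\delta(\chi V)+V^T\nabla_y\chi$, we can write
\[
\xi=\big(2\nabla_z\chi-V^T\nabla_y\chi\big)+\delta(\chi V)-\chi U^T\nabla f .
\]
The first term has length at most $2(1-r^2)^{-1/2}|\nabla\chi|\le4\|\nabla F\|$, so its root mean square is at most $4\nu_1$. By \eqref{eq:skor} and \eqref{eq:chiV}, the second has root mean square at most $\nu_0+3\nu_1$. For the third, \eqref{eq:model} gives $\nabla f=-J^T\eta/\sigma$, with $\eta$ independent of $x$. Also $\chi\|K\|_{\rm op}\le(1-r)(1+r)^2\le2$. Hence
\[
\E|\chi U^T\nabla f|^2=\sigma^{-2}\,\E\,\chi^2\|J(W_2-F)K\|^2\le4\nu_2^2 .
\]
The triangle inequality completes the proof.
\end{proof}

We next reduce to smooth corrections. Suppose $\cE(w,b)<\infty$, and multiply $w-b$ by a smooth cutoff at radius $k$. The energy of the resulting correction tends to $\cE(w,b)$ as $k\to\infty$, by dominated convergence. We can then mollify $w-b$ with an arbitrarily small change in energy, since $J$ is bounded on compact sets. Thus $\tr(W_2^TAW_2)$ is the infimum of $\tau$ over smooth $F$ that equal $W_2$ outside a compact set. Fix such an $F$. Because $\|W_2\|\ge1$, the function $\chi$ has compact support.

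Fix $\vd$, and write $\post=h\gamma$, so that $\nabla h=-h\nabla f$. Let $v_j$ be the $j$th column of $V$. The product rule and \eqref{eq:xi} give
\begin{equation}\label{eq:key}
\gamma(y)\,\partial_{z_j}(\chi^2h)-\dv_y\big(\chi^2h\,\gamma(y)\,v_j\big)=\chi\,\xi_j\,h\,\gamma(y).
\end{equation}
Define
\[
\bar h(z)=\int h\,\gamma(y)\,dy,\qquad q(z)=\int\chi^2h\,\gamma(y)\,dy\le\bar h(z).
\]
The marginal posterior of $z$ is $\bar h\gamma$. When we integrate \eqref{eq:key} over $y$, the divergence vanishes and leaves $\nabla q=\int\chi\,\xi\,h\,\gamma(y)\,dy$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|\nabla q|^2\le q\int|\xi|^2h\,\gamma(y)\,dy .
\end{equation}
Therefore
\begin{align}
\Hel^2(\post,\rev)&=1-\int\sqrt{\bar h}\,\gamma\,dz\label{eq:l1}\\
&\le1-\Big(\int\sqrt q\,\gamma\,dz\Big)^2\label{eq:l2}\\
&=\int(1-\chi^2)\,\post\,dx+\operatorname{Var}_\gamma(\sqrt q)\label{eq:l3}\\
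&\le\int\Big(1-\chi^2+\frac14|\xi|^2\Big)\post\,dx.\label{eq:fixed}
\end{align}
Line \eqref{eq:l1} is the equality in \eqref{eq:marg}. Line \eqref{eq:l2} uses $q\le\bar h$ and $0\le\int\sqrt q\,\gamma\,dz\le1$. Line \eqref{eq:l3} uses $\int q\gamma\,dz=\int\chi^2\post\,dx$. For line \eqref{eq:fixed}, apply the Gaussian Poincar\'e inequality to $\sqrt{q+t}$, use \eqref{eq:cs}, and let $t\downarrow0$.

Averaging \eqref{eq:fixed} over the data and applying Lemma~\ref{lem:xi} gives
\[
\E\Hel^2(\post,\rev)\le4\nu_0^2+\frac14(\nu_0+7\nu_1+2\nu_2)^2 .
\]
Since $\frac1{48}+\frac{49}{64}+\frac4{64}<1$, the Cauchy--Schwarz inequality bounds the last square by $48\nu_0^2+64\nu_1^2+64\nu_2^2$. The right side is thus at most $16\tau$. Taking the infimum over $F$ proves \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\rho(x,p)=\post(x)\gamma(p)$. Step 2 follows the flow $\Phi_t$ of the continuously differentiable field $v=(Up,-z)$ on $\Omega\times\R^{m-n}$. Let $T=\pi/2$. Changing the sign of $p$ reverses trajectories. So $\Phi_T$, followed by this sign change, is an involution of the open set where it is defined. The flow conserves $|z|^2+|p|^2$, and $\dv v=-\dv_y(Vp)$. By Liouville's formula,
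\[
e^{-\Delta}=(\rho\circ\Phi_T)\det\nabla\Phi_T\,/\,\rho .
\]
Step 3 is therefore the Metropolis--Hastings rule for this involution, and it preserves $\rho$~\cite{Tierney}. This proves invariance.

For a function $g$, write $g_t=(g\circ\Phi_t)\det\nabla\Phi_t$ where the flow is defined up to time $t$, and $g_t=0$ elsewhere. The acceptance probability is $\int\min(\rho,\rho_T)$. Suppose $0\le g\le\rho$, where $g$ is continuously differentiable with compact support in $\Omega\times\R^{m-n}$. A trajectory with finite lifetime eventually stays outside this support. Hence $t\mapsto g_t$ is continuously differentiable at each point, with derivative $(\dv(gv))_t$. Integrating its negative part in time and changing variables gives
\begin{equation}\label{eq:acc}
\int\min(\rho,\rho_T)\ge\int\min(g,g_T)\ge\int g-T\int(\dv(gv))_-=\int g-\frac\pi4\int|\dv(gv)|.
\end{equation}
The equality uses $\int\dv(gv)=0$.

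Assume $\tau<\infty$. Identity \eqref{eq:key}, together with the rotation invariance of $\gamma(z)\gamma(p)$, gives
\[
\dv(\chi^2\rho\,v)=\chi\,\rho\;p\cdot\xi .
\]
Let $\zeta$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Apply \eqref{eq:acc} to $g=\zeta_k\chi^2\rho$, where
\[
\zeta_k=\zeta\big(|(x,p)|/k\big)\,\zeta\big(1/(k(1-r^2))\big).
\]
On $\Omega\times\R^{m-n}$, we have $\zeta_k\to1$ and $v\cdot\nabla\zeta_k\to0$ pointwise. Since $\|U\|_{\rm op}\le(1-r^2)^{-1/2}$, the quantity $\chi^2|v\cdot\nabla\zeta_k|$ is bounded by a constant times $|z|+|p|(1+\|\nabla F\|)$, which has finite mean. Average over the data and let $k\to\infty$. By dominated convergence and Lemma~\ref{lem:xi}, the mean rejection probability is at most
\[
\E(1-\chi^2)+\frac\pi4\sqrt{\frac2\pi}\;\E|\xi|
\le2\nu_0+\frac23(\nu_0+7\nu_1+2\nu_2)\le6\sqrt\tau .
\]
Here we used $\min(1,4r^2)\le2r$.\qed

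\section{Proof of Theorem~\ref{thm:pde}}\label{app:pde}

Constants in this appendix depend only on $\beta$, the observation points, and fixed Lebesgue exponents. We write $\|\cdot\|_q$ for the $L^q(Q)$ norm. Let
\[
\Lambda=\Lambda(x)=\exp\big(1+\|\theta\|_{C^{1/4}(\bar Q)}\big).
\]
We write $X\lesssim Y$, or $Y\gtrsim X$, when $X\le\Lambda^CY$ for some constant $C$.

\subsection{Estimates for the prior and the forward map}

The eigenpairs $(\kappa_i,\phi_i)$ are products of the one-dimensional ones. The latter have eigenvalues of order $j^{-2}$ and uniformly bounded sinusoidal eigenfunctions~\cite{GS}. Counting pairs of indices gives
\begin{equation}\label{eq:kl}
\|\phi_i\|_\infty\le C,\qquad\sum_{i>k}\kappa_i\le C\,\frac{\log^2(k+1)}k .
\end{equation}
The untruncated Gaussian field has increments of variance at most $C|s-s'|$, so it is H\"older continuous of every order below $1/2$. The truncated field is a conditional expectation of it. By Fernique's theorem and Jensen's inequality, every moment of $\Lambda$ is bounded uniformly in $m$. The increment bound and the Cauchy--Schwarz inequality also give $\|\theta\|_{C^{1/4}}\le C|x|$.

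The Cameron--Martin space of the untruncated field is $H^1(0,1)\otimes H^1(0,1)$, which contains $C^2(\bar Q)$. So each $h\in C^2(\bar Q)$ has an expansion $h=\sum_i\sqrt{\kappa_i}\,\phi_i\hat h_i$. By \eqref{eq:kl}, its partial sums $h_k$ satisfy
\begin{equation}\label{eq:cm}
|\hat h|\le C\|h\|_{C^2},\qquad\|h-h_k\|_\infty\le Ck^{-1/3}\|h\|_{C^2}.
\end{equation}

Let $X_q$ consist of the functions in $W^{1,q}(Q)$ that vanish on the three Dirichlet sides, with norm $\|\nabla v\|_q$. Let $q'$ be the conjugate exponent.

\begin{lemma}\label{lem:reg}
For $1<q<\infty$, the form $\int a\nabla v\cdot\nabla w$ defines an isomorphism from $X_q$ to $X_{q'}^*$ whose inverse has norm $\lesssim1$.
\end{lemma}

\begin{proof}
By duality, we may assume $q\ge2$. Represent a given functional as $w\mapsto\int Z\cdot\nabla w$, with $\|Z\|_q$ equal to its norm. The Lax--Milgram solution satisfies $\|\nabla v\|_2\lesssim\|Z\|_q$. Reflect $v$ oddly across the Dirichlet sides and evenly across the fourth side. Reflect $a$ evenly, and reflect $Z$ in the same way as $\nabla v$. The equation then holds in the plane. Meyers' theorem~\cite{Meyers} states that if $\max a/\min a$ is close enough to one on a disc $D_{2\varrho}$, depending only on $q$, then
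\[
\|\nabla v\|_{L^q(D_\varrho)}\le C\big(\varrho^{2/q-1}\|\nabla v\|_{L^2(D_{2\varrho})}+\|Z\|_{L^q(D_{2\varrho})}/\min a\big).
\]
The hypothesis holds on all discs of some radius $\varrho\gtrsim1$. Cover $Q$ by such discs.
\end{proof}

Point evaluations are bounded on $X_4$, and the operator in Lemma~\ref{lem:reg} depends analytically on $\theta\in L^\infty$. Write $D$ for derivatives of $G$ with respect to $\theta$. Differentiating the inverse operator gives
\begin{equation}\label{eq:der}
|D^lG[h^1,\dots,h^l]|\lesssim\|h^1\|_\infty\cdots\|h^l\|_\infty,\qquad l=1,2,3 .
\end{equation}
For a unit vector $\lambda\in\R^d$, let $g\in X_{4/3}$ solve the adjoint equation
\[
\int a\nabla g\cdot\nabla v=\sum_j\lambda_jv(o_j),\qquad v\in X_4,
\]
and put $\omega=a\nabla u\cdot\nabla g$. The derivative $u'$ of $u$ in the direction $h$ satisfies
\begin{equation}\label{eq:lin}
\int(a\nabla u'+ha\nabla u)\cdot\nabla v=0,\qquad v\in X_{4/3}.
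\end{equation}
Taking $v=g$ shows that $\lambda\cdot DG[h]=-\int h\omega$. Lemma~\ref{lem:reg} with $q=12$ and $q=4/3$ gives $\|\omega\|_{6/5}\lesssim1$.

The next lemma shows that every combination of the observations responds to some smooth perturbation. It rests on a choice of test function in \eqref{eq:pde}, a device familiar from stability estimates for this equation~\cite{Bonito}.

\begin{lemma}\label{lem:nondeg}
There is $h\in C^2(\bar Q)$ with $\|h\|_\infty\le1$, $\|h\|_{C^2}\lesssim1$, and $\int h\omega\gtrsim1$.
\end{lemma}

\begin{proof}
We first show that $\|g\|_1\gtrsim1$. Fix smooth $v_j\in X_4$ with $v_j(o_k)=1$ for $j=k$ and $v_j(o_k)=0$ otherwise. For $v=\sum_j\lambda_jv_j$, we have $\int a\nabla v\cdot\nabla g=1$ and $\|a\nabla v\|_{C^{1/4}}\lesssim1$. Cut $a\nabla v$ off within distance $2\eps$ of $\partial Q$ and mollify at scale $\eps$. This gives a field $Z\in C_c^\infty(Q)$ with $\|a\nabla v-Z\|_4\lesssim\eps^{1/4}$ and $\|\dv Z\|_\infty\lesssim1/\eps$. Integration by parts yields
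\[
1\lesssim\eps^{1/4}+\|g\|_1/\eps .
\]
Taking $\eps$ to be a large negative power of $\Lambda$ proves the claim.

Let $\Psi(t)=\sqrt{1+t^2}-1$, and test \eqref{eq:pde} with $\Psi(g)\in X_{4/3}$. By Jensen's inequality,
\[
\int\Psi'(g)\,\omega=\int\Psi(g)\ge\Psi(\|g\|_1)\gtrsim1 .
\]
The function $\Psi'(g)$ is bounded by one, and its gradient has $L^{4/3}$ norm $\lesssim1$. Extend it by even reflection, and let $h$ be its mollification at scale $\eps$. Then $\|h\|_\infty\le1$, $\|h\|_{C^2}\le C\eps^{-2}$, and $\|h-\Psi'(g)\|_{4/3}\lesssim\eps$. Interpolation with $L^\infty$ gives $\|h-\Psi'(g)\|_6\lesssim\eps^{2/9}$. Since $\|\omega\|_{6/5}\lesssim1$, it suffices again to take $\eps$ to be a large negative power of $\Lambda$.
\end{proof}

\subsection{The upper bound}

Apply \eqref{eq:cm} with $k=m$ to the function in Lemma~\ref{lem:nondeg}. We have $|\int(h-h_m)\omega|\lesssim m^{-1/3}$ and $|\hat h|\lesssim1$. So there is a constant $C_0$ such that $|J^T\lambda|\gtrsim1$ for all unit $\lambda$ on the set
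\[
\mathcal G=\{x:\Lambda^{C_0}\le m\}.
\]
After increasing $C_0$, we also have $\det(JJ^T)>2/m$ on $\mathcal G$.

Let $\zeta$ be the cutoff of Appendix~\ref{app:exact}, and put $\psi=1-\zeta(m\det(JJ^T))$. Define the smooth fields
\[
b_j=\psi\,J^T(JJ^T)^{-1}Je_j+(1-\psi)\,e_j,
\]
where the first term is zero if $\psi=0$. They satisfy $J(e_j-b_j)=0$, so $\sigma$ drops out of $\cE(e_j,b_j)$. By \eqref{eq:kl} and \eqref{eq:der},
\[
|Je_j|\lesssim\sqrt{\kappa_j},\qquad|\partial_kJe_j|\lesssim\sqrt{\kappa_j\kappa_k},
\]
and $\sum_k\kappa_k\le1$. On $\mathcal G$, we have $\psi=1$, $\nabla\psi=0$, and $\|(JJ^T)^{-1}\|\lesssim1$. Hence $|b_j|^2+\|\nabla b_j\|^2\lesssim\kappa_j$ on $\mathcal G$.

On the support of $\psi$, Cramer's rule gives $\|(JJ^T)^{-1}\|\lesssim m$. Also $|\nabla\psi|\lesssim m$. Hence $|b_j|^2+\|\nabla b_j\|^2\lesssim m^4$ everywhere. Outside $\mathcal G$, we have $m^4\le\Lambda^{6C_0}m^{-2}$. The moment bounds for $\Lambda$ now give
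\[
A_{jj}\le\cE(e_j,b_j)\le C(\kappa_j+m^{-2}).
\]
Sum over $n<j\le m$, and use \eqref{eq:kl} and Ky Fan's inequality. This proves part (i).

\subsection{The lower bound}

Let $G_1=u(o_1)$, and take $\lambda=e_1$. We first show that the Hessian of $G_1$ is positive on a subspace of dimension $n+1$. We then show that this prevents a ridge approximation from fitting the first observation.

\emph{Step 1: a point where the gradients do not vanish.}
We have $\|\omega\|_1\gtrsim1$ by Lemma~\ref{lem:nondeg}, and $\|\omega\|_{6/5}\lesssim1$. By H\"older's inequality, a neighborhood of $\partial Q\cup\{o_1\}$ of some width $\gtrsim1$ carries at most half of $\|\omega\|_1$. So there is a point $s^*$ outside that neighborhood with $|\omega(s^*)|\gtrsim1$.

Let $\psi_*$ be a smooth cutoff around $s^*$, at a scale $\gtrsim1$, whose support avoids $\partial Q\cup\{o_1\}$. Then
\[
\int a\nabla(\psi_*g)\cdot\nabla v=\int ag\nabla\psi_*\cdot\nabla v-\int av\nabla\psi_*\cdot\nabla g .
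\]
Since $X_{4/3}\subset L^4$, the right side is a functional of norm $\lesssim1$ on $X_2$. Lemma~\ref{lem:reg} gives $\|\nabla(\psi_*g)\|_2\lesssim1$. Rescale to a disc on which the H\"older seminorm of $\theta$ is at most one, and divide the equations by $a(s^*)$. The interior Schauder estimates~\cite[Section 8.11]{GT} then show that $\nabla u$ and $\nabla g$ have $C^{1/4}$ norms $\lesssim1$ on a disc of radius $\gtrsim1$ about $s^*$.

Put $a_*=a(s^*)$, $u_*=\nabla u(s^*)$, and $g_*=\nabla g(s^*)$. Then $a_*|u_*||g_*|\gtrsim1$.

\emph{Step 2: positive directions of the Hessian.}
Let $\varphi$ be smooth and supported in a disc of small radius $\varrho$ about $s^*$. Put $h=-\Delta\varphi$ and $v_*=u_*\cdot\nabla\varphi$, where $\Delta$ is now the Laplacian. Then $\dv(\nabla v_*+hu_*)=0$ and $\|\nabla v_*\|_2\le|u_*|\,\|h\|_2$. From \eqref{eq:lin},
\[
\int a\nabla(u'-v_*)\cdot\nabla v=-\int\big((a-a_*)\nabla v_*+h(a\nabla u-a_*u_*)\big)\cdot\nabla v,
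\]
so $\|\nabla(u'-v_*)\|_2\lesssim\varrho^{1/4}\|h\|_2$. Differentiate \eqref{eq:pde} twice and test with $g$ to get
\begin{align*}
D^2G_1[h,h]&=-\int(2ha\nabla u'+h^2a\nabla u)\cdot\nabla g\\
&=a_*\int\Big(2\,\Delta\varphi\,(u_*\cdot\nabla)(g_*\cdot\nabla)\varphi-(u_*\cdot g_*)(\Delta\varphi)^2\Big)+\mathcal R,
\end{align*}
where $|\mathcal R|\lesssim\varrho^{1/4}\|h\|_2^2$. Rotate the spatial coordinates so that the first axis bisects the angle between $u_*$ and $g_*$. For a frequency $t\in\R^2$,
\[
2(u_*\cdot t)(g_*\cdot t)-(u_*\cdot g_*)|t|^2=|u_*||g_*|\,(t_1^2-t_2^2).
\]
By Plancherel's theorem,
\begin{equation}\label{eq:hess}
D^2G_1[h,h]=a_*|u_*||g_*|\big(\|\partial_1^2\varphi\|_2^2-\|\partial_2^2\varphi\|_2^2\big)+\mathcal R .
\end{equation}

Fix a smooth bump in the unit disc for which the difference in \eqref{eq:hess} is positive. Place $n+1$ copies of it, scaled to radius $\varrho/(n+1)$, with disjoint supports in the disc of radius $\varrho$. For $\varphi$ in their span, the difference in \eqref{eq:hess} is a fixed positive multiple of $\|h\|_2^2$, and $\|h\|_{C^2}\le C(n/\varrho)^3\|h\|_2$. Taking $\varrho$ to be a large negative power of $\Lambda$ gives
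\[
D^2G_1[h,h]\gtrsim n^{-6}\|h\|_{C^2}^2
\]
on an $(n+1)$-dimensional space of functions $h$.

By \eqref{eq:cm} and \eqref{eq:der}, replacing $h$ by $h_k$ changes the left side by $\lesssim k^{-1/3}\|h\|_{C^2}^2$. So there is a constant $C_1$ such that the lower bound persists when $(\Lambda n)^{C_1}\le k\le m$. In particular, $h\mapsto h_k$ is injective on this space. Identify $\R^k$ with the first $k$ coordinates of $\R^m$. We have found an $(n+1)$-dimensional subspace of $\R^k$ on which
\begin{equation}\label{eq:pos}
w^T\nabla^2G_1(x)\,w\gtrsim n^{-6}|w|^2 .
\end{equation}

\emph{Step 3: ridge approximations miss the data.}
Let $L\ge\max(n,3)$, put $k=\lceil L^{2C_1}\rceil$, and suppose $k\le m$. Fix $\vd$ and a ridge approximation, and define
\[
S=\{x:\Lambda(x)\le L,\ |G_1(x)-\vd_1|\le\eps\},\qquad\mathcal W=\R^k\cap\operatorname{range}(W_2).
\]
The space $\mathcal W$ has codimension at most $n$ in $\R^k$. For each $x\in S$, it therefore contains a nonzero vector satisfying \eqref{eq:pos}. Let $\mathcal V$ consist of an orthonormal basis of $\mathcal W$ and the normalized sums of pairs of its elements, so that $|\mathcal V|\le k^2$. By polarization, $S$ is covered by the sets
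\[
S_w=\{x\in S:|\partial_w^2G_1(x)|\ge L^{-C_2}\},\qquad w\in\mathcal V,
\]
for some constant $C_2$.

Within unit distance of $S$, we have $\Lambda\le CL$, so \eqref{eq:der} gives $|\partial_w^3G_1|\le L^C$. Divide a line parallel to $w$ into intervals of length $L^{-C_3}$, with $C_3$ large. On any interval that meets $S_w$, we have $|\partial_w^2G_1|\ge L^{-C_2}/2$ throughout. Thus $G_1$ is uniformly convex or concave there, and $S_w$ occupies length at most $C(\eps L^{C_2})^{1/2}$ of that interval.

Under $\rid$, the coordinate along $w$ is standard Gaussian and independent of the orthogonal component. The maxima of its density over the intervals sum to at most $CL^{C_3}$. Summing over the intervals and over $\mathcal V$, we obtain
\[
\rid(S)\le L^{C_4}\sqrt\eps .
\]
On the other hand, Markov's and Chebyshev's inequalities give
\[
\E\,\post(S)\ge1-C/L-\sigma^2/\eps^2 .
\]
Take $\eps=\sqrt\sigma$ and $L=\sigma^{-c}$, where $c(C_4+1)\le1/4$ and $c(2C_1+1)\le1$. If $L\ge3$, then $k\le1/\sigma\le m$, and the last two displays prove part (ii). If $L<3$, part (ii) holds trivially with $C\ge3$.\qed

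\begin{thebibliography}{99}

\bibitem{AGT} K.~X. Au, M.~M. Graham, and A.~H. Thiery, \emph{Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime}, J. R. Stat. Soc. Ser. B, 85 (2023), pp.~757--782.

\bibitem{BC} V.~Bally and L.~Caramellino, \emph{On the distances between probability density functions}, Electron. J. Probab., 19 (2014).

\bibitem{Bonito} A.~Bonito, A.~Cohen, R.~DeVore, G.~Petrova, and G.~Welper, \emph{Diffusion coefficients estimation for elliptic partial differential equations}, SIAM J. Math. Anal., 49 (2017), pp.~1570--1592.

\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett., 8 (2001), pp.~233--248.

\bibitem{CDW} P.~G. Constantine, E.~Dow, and Q.~Wang, \emph{Active subspace methods in theory and practice: applications to kriging surfaces}, SIAM J. Sci. Comput., 36 (2014), pp.~A1500--A1524.

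\bibitem{CKB} P.~G. Constantine, C.~Kent, and T.~Bui-Thanh, \emph{Accelerating Markov chain Monte Carlo with active subspaces}, SIAM J. Sci. Comput., 38 (2016), pp.~A2779--A2805; arXiv:1510.00024.

\bibitem{LIS} T.~Cui, J.~Martin, Y.~M. Marzouk, A.~Solonen, and A.~Spantini, \emph{Likelihood-informed dimension reduction for nonlinear inverse problems}, Inverse Problems, 30 (2014), 114015.

\bibitem{CuiTong} T.~Cui and X.~T. Tong, \emph{A unified performance analysis of likelihood-informed subspace methods}, Bernoulli, 28 (2022), pp.~2788--2815.

\bibitem{CuiZahm} T.~Cui and O.~Zahm, \emph{Data-free likelihood-informed dimension reduction of Bayesian inverse problems}, Inverse Problems, 37 (2021), 045009.

\bibitem{GS} R.~G. Ghanem and P.~D. Spanos, \emph{Stochastic Finite Elements: A Spectral Approach}, Springer, New York, 1991.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

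\bibitem{GL} R.~D. Gill and B.~Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli, 1 (1995), pp.~59--79.

\bibitem{Li} M.~T.~C. Li, T.~Cui, F.~Li, Y.~Marzouk, and O.~Zahm, \emph{Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities}, arXiv:2406.13036, 2024.

\bibitem{Meyers} N.~G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa, 17 (1963), pp.~189--206.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, Berlin, 2006.

\bibitem{Pisier} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, Berlin, 1986, pp.~167--241.

\bibitem{Plummer} M.~Plummer, \emph{Cuts in Bayesian graphical models}, Stat. Comput., 25 (2015), pp.~37--43.

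\bibitem{RE} L.~Ripoli and R.~G. Everitt, \emph{Improved MCMC with active subspaces}, arXiv:2501.05144, 2025.

\bibitem{Tierney} L.~Tierney, \emph{A note on Metropolis--Hastings kernels for general state spaces}, Ann. Appl. Probab., 8 (1998), pp.~1--9.

\bibitem{TD} M.~Tonkin and J.~Doherty, \emph{Calibration-constrained Monte Carlo analysis of highly parameterized models using subspace techniques}, Water Resour. Res., 45 (2009), W00B10.

\bibitem{Tsang} M.~Tsang, \emph{Physics-inspired forms of the Bayesian Cram\'er--Rao bound}, Phys. Rev. A, 102 (2020), 062217.

\bibitem{VJ} S.~Vaikuntanathan and C.~Jarzynski, \emph{Escorted free energy simulations: improving convergence by reducing dissipation}, Phys. Rev. Lett., 100 (2008), 190601.

\bibitem{Zahm} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk, \emph{Certified dimension reduction in nonlinear Bayesian inverse problems}, Math. Comp., 91 (2022), pp.~1789--1835.

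\end{thebibliography}

\end{document}
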